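# Randomly Scheduled Belief Propagation Solves the Weighted b-Matching Linear Program for Almost All Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min-sum belief propagation (BP) finds the minimum weight b-matching when the linear programming relaxation has a unique optimum $x^*$ and $x^*$ is integral. We ask what asynchronous BP does when the unique optimum is fractional. Suppose that messages are updated in random order and that vertices break ties by keeping their previous choice. We prove that, almost surely, all integral coordinates of $x^*$ are decided correctly from some time on. For almost all weights and the standard initialization, the frequency with which each edge is chosen converges to its value in $x^*$. Both statements fail for synchronous BP on an open set of weights.

If $x^*$ has $k$ fractional cycles and the data are integers bounded by $W$, a suitably tuned random schedule stops making errors on integral edges after $(nW)^{O(k+1)}$ expected steps. Every schedule that ignores the messages needs $2^{\Omega(k)}$ steps for some instance and initial messages.

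---

Belief propagation (BP) is the algorithmic form of the replica symmetric cavity method. Its equations say how each message is computed from its neighbors, but not in what order. Rigorous results on the order of updates usually show that asynchrony does no harm. Weighted b-matching is a good example. Bayati, Borgs, Chayes and Zecchina [1] showed that min-sum BP, synchronous or not, finds the minimum weight perfect b-matching of an arbitrary graph when the linear programming (LP) relaxation has a unique optimum and this optimum is integral.

In this paper we ask what their asynchronous algorithm does when the unique optimum is fractional. The answer depends on the schedule. Synchronous BP can err forever on edges that the LP decides. With a random schedule, the same equations on the same graph eventually stop making such errors, and for almost all weights the time average of their output converges to the LP optimum.

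Correctness of BP on bipartite graphs with a unique optimum was proved in [3, 4], and the condition on the LP for general graphs is due to [1, 2] and [5, 6]. For non-perfect matchings with a fractional optimum, BP does not converge [5], and its synchronous estimates on the fractional edges oscillate or are tied [6, 7]. To our recollection, [6] also notes that integral edges can be affected. The ways around this that we know of change the algorithm or the graph. A modified BP built on the bipartite double cover solves the LP in [2]. Annealed sum-product equations are used in [8], and in [9] with a convergence proof for unit weights. Odd cycles are replaced by gadgets in [10]. For general graphical models, asynchronous schedules often converge better in experiments, and under a contraction hypothesis their guarantees are at least as good as the synchronous ones [11].

Our contributions are the following.

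1. For random schedules, we weaken the hypothesis of [1] from "the optimum is unique and integral" to "the optimum is unique". No damping, perturbation or graph cover is used. To our knowledge, this is the first proof that unmodified min-sum updates recover a fractional optimum of this LP on arbitrary graphs. Uniqueness cannot be dropped.

2. We bound the time in terms of the number $k$ of odd cycles on which the optimum is fractional. The case treated in [1] is $k=0$. Synchronous BP with rare random outages is pseudo-polynomial for each fixed $k$.

3. We show that exponential dependence on $k$ is unavoidable, for worst-case initial messages, unless the schedule looks at the messages. Our results therefore describe what BP computes. They do not give a fast LP solver.

The upper bound in Lemma 1(a) below is a local form of the dual argument of [1]. We deduce almost sure convergence from the existence of a good finite sequence of moves, as Roth and Vande Vate [12] did for stable marriages. The main new step is a sequence of updates that makes one odd cycle permanently reduce the oscillation of another, or its own.

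**Linear Programming Relaxation.** Let $G=(V,E)$ be a simple graph on $n$ vertices with real weights $w_{ij}$. Let $N(i)$ be the set of neighbors of $i$, and let $b_i$ be integers with $1\le b_i<\deg(i)$. The relaxation of the minimum weight perfect b-matching problem is

$$
\min\sum_{\{i,j\}\in E}w_{ij}x_{ij}\quad\text{subject to}\quad \sum_{j\in N(i)}x_{ij}=b_i\ \ (i\in V),\qquad 0\le x_{ij}\le1. \tag{1}
$$

Unless stated otherwise, we assume that (1) has a unique optimum $x^*$.

At an extreme point of (1), the columns of the incidence matrix that belong to fractional edges are linearly independent. Each endpoint of a fractional edge meets at least two such edges. Hence the fractional edges form vertex-disjoint odd cycles and have value $1/2$. From now on, a *cycle* means one of the $k\ge 0$ odd cycles of $x^*$. We speak of 0-edges, 1-edges and half-edges according to their value in $x^*$, and call the first two kinds *integral*.

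**Complementary Slackness Conditions.** Being the unique optimum, $x^*$ stays optimal when the weights of the 1-edges are raised, and those of the 0-edges lowered, by a small $\gamma>0$. Complementary slackness for these perturbed weights gives $y\in\mathbb R^V$ such that the reduced weights $r_{ij}=w_{ij}-y_i-y_j$ satisfy

$$
r_{ij}\le-\gamma\ \text{ on 1-edges},\qquad r_{ij}=0\ \text{ on half-edges},\qquad r_{ij}\ge\gamma\ \text{ on 0-edges}. \tag{2}
$$

We fix such $y$ and $\gamma$.

**Algorithm and Main Results.** An *arc* is a directed edge $f=(i\to j)$, and $\bar f$ is its reverse. The *inputs* of a vertex are the arcs that enter it. The algorithm is that of [1], with a rule for ties added.

---

**Algorithm Async-BP.**

1. Each arc starts with a real message $m_{i\to j}(0)$. The *standard initialization* is $m_{i\to j}(0)=w_{ij}$.

2. At step $t\ge1$, the arcs in a set $\vec E(t)$ are updated by
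$$m_{i\to j}(t)=w_{ij}-b_i^{\text{th}}\text{-min}_{\,l\in N(i)\setminus\{j\}}\;m_{l\to i}(t-1),$$
where $b^{\text{th}}$-min is the $b$-th smallest value. All other messages are unchanged.

3. Vertex $i$ selects a set $E_i(t)$ of $b_i$ edges with smallest incoming messages. If $E_i(t-1)$ is such a set, it is kept.

---

A *random schedule* is a sequence $\vec E(t)=\phi(Z_t)$ in which $Z_t$ is a finite Markov chain with all transition probabilities positive, and every one-arc set is a value of $\phi$. One example updates a single uniformly random arc at each step. Another updates each arc independently with probability $p\in(0,1)$.

A third example is the *outage schedule* with integer parameter $T\ge2$. Each of the $\nu=n+2|E|$ vertices and arcs is up or down. Independently at each step, an element that is up goes down with probability $1/(\nu T)$, and one that is down comes up with probability $1/T$. An arc is updated whenever it and its tail are both up.

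Let $\tau\le\infty$ be the first time from which on every vertex always selects all of its 1-edges and none of its 0-edges.

**Theorem 1.** *Assume that (1) has a unique optimum, and run Async-BP with a random schedule from arbitrary initial messages.*

*(a) We have $\mathbb E\,\tau<\infty$.*

*(b) Almost surely, each cycle $C$ has one of two properties. Either every vertex of $C$ selects each of its two half-edges with limiting frequency $1/2$, or from some time on every $i\in C$ receives the constant $y_i$ on both of them.*

*(c) If the weights are linearly independent over $\mathbb Q$ and the initialization is standard, then almost surely*
$$
\lim_{t\to\infty}\frac1t\,\#\{t'\le t:\ \{i,j\}\in E_i(t')\}=x^*_{ij}\qquad\text{for all } i\in V,\ j\in N(i).
$$

The extreme points of (1) are rational, so linearly independent weights give a unique optimum whenever (1) is feasible. Part (c) thus applies to almost every weight vector.

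For the time bound, put
$$
K=\max\Big\{\gamma,\ \max_{(i\to j)}|m_{i\to j}(0)-y_j|\Big\},\qquad R=\lceil K/\gamma\rceil .
$$

**Theorem 2.** *Assume that (1) has a unique optimum, with $k$ cycles. The outage schedule with $T\ge12nR$ satisfies $\mathbb E\,\tau\le(\nu T)^{O(k+1)}$. There is also a sequence of $O((k+1)^2nR^2)$ update sets, depending on the instance and the initial messages, after which no error on an integral edge occurs, however the schedule continues.*

Suppose that the weights and initial messages are integers of absolute value at most $W$, where $W\ge1$. Every other extreme point costs at least $1/2$ more than $x^*$, so we may take $\gamma=1/(2|E|)$. A basic dual solution has $|y_i|=O(nW)$. Then $R=O(n|E|W)$, and a suitable $T=\Theta(n^2|E|W)$ gives $\mathbb E\,\tau\le(nW)^{O(k+1)}$. For a general random schedule, our proof gives only an exponential bound, even for fixed $k$.

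**Theorem 3.** *Let $q\ge2$ and $t_q=\lfloor(4/3)^{q-1}/(4q)\rfloor$. There is a graph $G_q$ on $6q+2$ vertices for which the following hold with $b\equiv1$. In each case the optimum of (1) is unique and has $k=2q$ cycles.*

*(a) There are integer weights in $[0,5]$ such that, for every deterministic or randomized schedule that does not depend on the messages, some integer initial messages in $[0,5]$ give $\mathbb P(\tau\ge t_q)\ge1/2$.*

*(b) If each arc is updated independently with probability $p$, the same bound holds with the standard initialization, for some integer weights in $[-4,5]$.*

*(c) On $G_2$, synchronous BP with the standard initialization has $\tau=\infty$ for a nonempty open set of weights.*

To see that uniqueness is needed, take two copies of $K_{2,3}$ with zero weights and $b\equiv 1$. Join a vertex of degree two in one copy to such a vertex in the other by an edge of weight 1. Every feasible solution uses this edge fully. The standard initial messages form a fixed point at which it is not selected, so no schedule helps.

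We first describe how messages propagate relative to the dual solution, and identify sets of states that BP cannot leave. We then steer BP into smaller and smaller such sets.

**Analysis via Reduced Messages.** Put $\mu_{i\to j}=m_{i\to j}-y_j$, and call the vector $\mu$ the *state*. All inputs of a vertex are shifted equally, so the selections are unchanged. Updating an arc $f$ with tail $i$ gives it the value
$$
\mu'_f=r_f-b_i^{\text{th}}\text{-min}\{\mu_g:\ g\text{ an input of }i,\ g\ne\bar f\}.
$$

Give the arcs of 1-edges the sign $s_f=+1$ and the arcs of 0-edges the sign $s_f=-1$. The *excess* of a signed arc is $\beta_f=s_f\mu_f$. A large excess pushes the receiving vertex away from $x^*$.

The arcs of a cycle $C$ form two directed cycles, which we call *rings*. The predecessor of $f$ on its ring is $f^-$. The *amplitude* of a ring is the maximum of $|\mu_f|$ over its arcs. We write $A_C\ge a_C$ for the two amplitudes of $C$.

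**Lemma 1.** *Let $f$ be an arc with tail $i$.*

*(a) If $i$ lies on a cycle, give its two half-inputs opposite signs, in either way. Let $s_f=s_{\bar f}$. Let $P$ be the largest excess of an input of $i$ with sign $-s_f$. Let $Q$ be the largest excess of an input $g\ne\bar f$ with sign $s_f$, or $-\infty$ if there is none. Then*
$$\min(P,-Q)-|r_f|\ \le\ \beta'_f\ \le\ P-|r_f| .$$

*In (b) and (c), let $i$ lie on a cycle $C$, and let all its integral inputs have excess at most $h$.*

*(b) If $f$ is a half-arc, then*
$$\min(\mu_{f^-},-h)\le-\mu'_f\le\max(\mu_{f^-},h).$$
*In particular $|\mu_f'|\le\max(|\mu_{f^-}|,h)$, and $\mu'_f=-\mu_{f^-}$ if $h\le-|\mu_{f^-}|$.*

*(c) If $f$ is integral, then $\beta'_f\le\max(h,a_C)-|r_f|$.*

**Proof.** Let $z$ be the $b_i$-th smallest value among the inputs other than $\bar f$.

(a) Exactly $b_i$ inputs have sign $+1$, and $\beta'_f=-s_fz-|r_f|$. If $s_f=-1$, all $b_i$ of them are available, so $z\le P$. The $b_i$ smallest available inputs are either these or include one of sign $-1$, so $z\ge\min(P,-Q)$.

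If $s_f=+1$, only $b_i-1$ inputs of sign $+1$ are available. The smallest input of sign $-1$ has value $-P$. Hence $-P\le z\le\max(-P,Q)$.

(b) The $b_i-1$ inputs from 1-edges, together with $f^-$, show that $z\le\max(\mu_{f^-},h)$. The $b_i$ smallest available inputs include $f^-$ or an input from a 0-edge, so $z\ge\min(\mu_{f^-},-h)$.

(c) Apply (a), giving the sign $-s_f$ to the half-input on the ring of smaller amplitude. ∎

It follows that all amplitudes, and the excesses of all integral arcs, are at most $K$ at all times. We consider only such states.

**Routes and Invariant Sets.** A *route* from a cycle $C$ is a walk $g_1,\dots,g_\ell$, $\ell\ge1$, of integral arcs with alternating signs that starts on $C$ and has no inner vertex on a cycle. Its cost is $\sum_j|r_{g_j}|$.

Let $d_C(f)$ be the least cost of a route from $C$ whose last arc is $f$. Let $\sigma(C,C')=\sigma(C',C)$ be the least cost of a route from $C$ that ends on $C'$, where $C'=C$ is allowed. Empty minima are $\infty$. Put
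$$\sigma_C=\min\big\{K,\ \min_{C'}\sigma(C,C')\big\}.$$

Suppose that $g$ and $g'$ are inputs of opposite sign at a vertex on no cycle. A route ending with $g$, followed by the reverse of a route ending with $g'$, is again a route. Therefore
$$
d_C(g)+d_{C'}(g')\ge\sigma(C,C'). \tag{3}
$$

For a vector $\lambda=(\lambda_C)$ with entries in $[0,K]$ and an integral arc $f$, define
$$
B^\lambda_f=\max\big\{-K,\ \max_C\,(\lambda_C-d_C(f))\big\}.
$$
Extending a route by $f$, or starting one with $f$, gives
$$
B^\lambda_f\ge\begin{cases}B^\lambda_g-|r_f|&\text{if the tail of $f$ is on no cycle and has an input $g$ with }s_g=-s_f,\\ \lambda_C-|r_f|&\text{if the tail of $f$ is on }C.\end{cases}\tag{4}
$$

For $0\le c\le K$, write $c^-=\max(c-\gamma,0)$. Taking $\lambda_C=\max(c,\sigma_C)$, let $\mathcal S(c)$ be the set of states with $A_C\le\lambda_C$ for all $C$ and $\beta_f\le B_f^\lambda$ for all integral $f$.

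Call a state *settled* if $A_C+a_{C'}\le\sigma(C,C')$ for all $C,C'$, and $\beta_f\le B^a_f$ for all integral $f$, where $a=(a_C)$.

**Lemma 2.** *The following hold under arbitrary updates.*

*(a) The set $\mathcal S(c)$ is invariant. In it, every integral arc entering a cycle has excess at most $c^-$. If a ring has amplitude at most $H$, where $H\ge c^-$, this remains true. In particular, amplitudes never increase in $\mathcal S(0)$.*

*(b) From a settled state on, every update of a half-arc is $\mu'_f=-\mu_{f^-}$. Moreover, the input values at each vertex are always weakly ordered, with 1-edges lowest, half-edges (if any) next, and 0-edges highest.*

**Proof.** (a) If $f$ enters a cycle, then $d_C(f)\ge\max(\gamma,\sigma_C)$ for every $C$, so $B_f^\lambda\le c^-$. Lemma 1(b) now gives the statements on amplitudes. Since $c^-\le\lambda_C$, the bounds on integral arcs are preserved by Lemma 1(a), Lemma 1(c) and (4).

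(b) Let $A_C$ and $a_C$ keep the values they have in the settled state. Consider the states in which no ring has a larger amplitude than in that state, and $\beta_f\le B^a_f$ for integral $f$. In them, an integral arc entering $C$ has excess at most $-A_C$. By Lemma 1(b), the updates on $C$ are negations. By Lemma 1(a), Lemma 1(c) and (4), this set of states is therefore invariant.

The bound $-A_C$ also gives the ordering at the vertices of $C$. At a vertex on no cycle, let $g$ and $g'$ be inputs of signs $+1$ and $-1$. Then $\mu_g-\mu_{g'}\le B^a_g+B^a_{g'}$. This is at most $0$ if either term is $-K$. Otherwise, by (3), it is at most $a_C+a_{C'}-\sigma(C,C')\le0$ for some $C,C'$. ∎

**Cutting the Odd Cycles.** We now extend the signs to the half-arcs. Number each cycle $v_0,\dots,v_{L-1}$ and choose $\theta=\pm1$ for it. For $0\le j\le L-2$, both arcs of $\{v_j,v_{j+1}\}$ get the sign $(-1)^j\theta$. The two remaining arcs are the *cut arcs*: $(v_{L-1}\to v_0)$ gets the sign $-\theta$, and $(v_0\to v_{L-1})$ gets the sign $\theta$. We call such a choice a *signing*.

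Since $L$ is odd, the two half-inputs of each cycle vertex have opposite signs. Each ring contains one cut arc, and this is its only arc with the same sign as its predecessor. Lemma 1(b) becomes
$$
\min(\beta_{f^-},-h)\le\pm\beta'_f\le\max(\beta_{f^-},h), \tag{5}
$$
with the minus sign for cut arcs and the plus sign otherwise.

An integral arc is *calm* if $\beta_f\le B^0_f$, where $B^0$ is $B^\lambda$ with $\lambda=0$. Note that $B^0_f\le-\gamma$. A half-arc is calm if $\beta_f\le0$, and a state is calm if all its arcs are. Lemma 1(a) and (4) give the following rule.

> (∗) If $f$ is not a cut arc and all inputs of its tail with sign $-s_f$ are calm, then $f$ is calm after an update.

To *freeze* an arc is to stop updating it. A *sweep* updates each unfrozen arc exactly once. In *parallel mode* a sweep is a single step, and in *serial mode* it updates one arc per step. We need parallel mode for Theorem 2 and serial mode for Theorem 1.

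**Lemma 3.** *Fix a signing and start from any state. Run sweeps in either mode, freezing each cut arc as soon as its excess is at most $0$. After $(2n+3)R$ sweeps, all cut arcs are frozen and the state is calm.*

*Suppose that $u$ is on no cycle and that all arcs leaving $u$ are calm at the start. If these arcs and one input $g$ of $u$ are also kept frozen, the same conclusion holds, except that $g$ need not be calm.*

**Proof.** Say that the state has *level* $h\ge0$ if all excesses are at most $h$ and, on each ring whose cut arc is unfrozen, all excesses are at least $-h$. The initial state has level $K$. Lemma 1(a) and (5) show that a level, once reached, is kept. We claim that $2n+2$ sweeps lead from level $h$ to level $h^-$.

From the end of the first sweep on, all integral excesses are at most $h^-$, so (5) holds with $h^-$ in place of $h$. Consider one ring. While its cut arc is unfrozen, that arc has positive excess. By (5), after $n$ more sweeps, either the cut arc is frozen, or all excesses on the ring are at least $-h^-$ and remain so until it is frozen.

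After one more sweep the cut arc has excess at most $h^-$, either because it is frozen or by (5), and this persists. In $n$ further sweeps the upper bound in (5) carries $h^-$ around the ring. This proves the claim.

After $(2n+2)R$ sweeps the level is $0$, so all cut arcs are frozen. By Lemma 1(a) and (4), after $t$ further sweeps every integral arc has $\beta_f\le\max(B^0_f,-t\gamma)$. For $t=R$ the state is calm.

In the variant, no update reads $g$, and the arcs leaving $u$ satisfy all the bounds used above. The same proof applies to the arcs other than $g$. ∎

**Proof of Theorems 1 and 2.** The idea is as follows. The messages on an odd cycle oscillate around the dual solution. The oscillation spreads along routes and loses $|r_f|$ on each arc. Errors occur where two such signals meet. However, a signal that reaches a cycle in the right phase cuts off the peaks of that cycle's oscillation. Synchronous BP may miss the right phase forever, and other signals may block the way. The main lemma silences all other signals and then delivers one.

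**Lemma 4.** *Let the state be in $\mathcal S(c)$, and let $C',C$ be cycles, possibly equal, with $\rho=\sigma(C',C)<\infty$. In either mode there is a sequence of updates after which*
$$A_C\le\max(c^-,\rho),\qquad\text{and, if $c=0$,}\qquad A_C+a_{C'}\le\rho .$$
*In parallel mode the sequence has at most $12nR$ steps. It is obtained from synchronous BP by taking at most $2k+3$ arcs and vertices down, each for at most three intervals. In serial mode it has at most $24nR|E|$ steps.*

We postpone the proof. A *task* is one application of Lemma 3 or Lemma 4. The bounds stated in Lemma 4 on length and on outages hold for both kinds of task.

Consider the following list of tasks. First apply Lemma 3, which puts the state in $\mathcal S(K)$. Then perform one round for each of the values $c=K,K^-,(K^-)^-,\dots,0$. A round applies Lemma 4 to every ordered pair of cycles with finite $\sigma$, and then applies Lemma 3.

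By Lemma 2(a), the conclusions of Lemma 4 persist under all later updates. So a round that starts in $\mathcal S(c)$ ends in a calm state with $A_C\le\max(c^-,\sigma_C)$ for all $C$. Since $B^0\le B^\lambda$, this state lies in $\mathcal S(c^-)$. The round with $c=0$ ends in a state that is both calm and settled. The list has at most
$$J=1+(R+1)(k^2+1)$$
tasks. By the same persistence, *arbitrary updates may be inserted between tasks*.

Let $\tau^*$ be the first time at which the state is settled and is calm for some signing. We show that $\tau\le\tau^*$. At time $\tau^*$, inputs from 1-edges are negative and inputs from 0-edges are positive. Each cycle vertex has one half-input that is at most $0$ and another that is at least $0$. So every vertex selects all of its 1-edges and none of its 0-edges.

Afterwards, the ordering of Lemma 2(b) holds. A vertex on no cycle therefore keeps its selection. A cycle vertex changes its selection only when its unselected half-input becomes strictly smaller than the selected one. The only valid new selection then exchanges the two half-edges. Hence $\tau\le\tau^*$.

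*Theorem 1(a).* From any state, the list in serial mode is a sequence of one-arc updates of uniformly bounded length. Whatever the past, a random schedule follows this sequence with probability bounded below by a positive constant. Hence $\mathbb E\,\tau^*<\infty$.

*Theorem 1(b).* Fix $i\in C$. After $\tau^*$, the values on the two rings of $C$, the half-edge selected by $i$, and $Z_t$ form a finite Markov chain. Its transitions are invariant under the *mirror* map, which negates the ring values and exchanges the two half-edges. The chain almost surely enters a recurrent class, and the amplitudes are constant on this class. If $A_C=0$ there, we have the second alternative.

Suppose that $A_C>0$. A *lap* updates the arcs of one ring in cyclic order, from a fixed starting arc. After one lap, $|\mu|$ is constant on the ring. As the ring is odd, each further lap negates all its values. After one lap on each ring, and one more on a nonzero ring if necessary, the two half-inputs of $i$ are different. They then determine the selection. Another lap on each ring produces the mirror image of the ring values and the selection.

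The set of possible next states does not depend on $Z_t$. So the recurrent class meets its mirror image, and hence equals it. Its stationary distribution is therefore symmetric, and the ergodic theorem gives frequency $1/2$.

*Theorem 1(c).* With the standard initialization, every message $m_{j\to i}(t)$ is an integer combination of the weights. For $i\in C$, (2) shows that $y_i$ is half of an alternating sum of the weights of $C$. Linear independence excludes $m_{j\to i}(t)=y_i$, and the claim follows from (a) and (b).

*Theorem 2.* The list in parallel mode has at most $12nRJ$ steps, which proves the second statement.

For the first, we attempt the next task on the list as follows. Wait $T\lceil\ln\nu\rceil$ steps. Whatever the past, each element is then down with probability at most $2/\nu$, independently of the others. So all are up with probability at least $(1-2/\nu)^\nu\ge1/16$.

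The current messages now determine the pattern of outages that performs the task. It lasts at most $T$ steps and has at most $6(2k+3)$ switches. The schedule follows it with probability at least
$$
(\nu T)^{-6(2k+3)}\Big(1-\frac1{\nu T}\Big)^{\nu T}\Big(1-\frac1T\Big)^{(2k+3)T}=(\nu T)^{-O(k+1)} .
$$
A failed attempt only inserts updates between tasks. Summing the expected waiting times of the at most $J$ tasks gives $\mathbb E\,\tau^*\le(\nu T)^{O(k+1)}$. ∎

**Proof of Lemma 4.** Let $g_1,\dots,g_\ell$ be a cheapest route from $C'$ to $C$, and let $\rho_j$ be the cost of its first $j$ arcs. It enters each inner vertex at most once with each sign, so $\ell\le2n$. Let $v_0$ be the tail of $g_1$. Choose a signing in which a cut arc $f$ enters $v_0$ and $s_f=-s_{g_1}$. Let $\tilde f$ be the other half-input of $v_0$.

*Step 1: creating the signal.* Apply Lemma 3 and run $n$ more sweeps, during which the state stays calm by (∗). Now update $f$, and then $g_1$. In parallel mode these are two sweeps, with $f$ unfrozen in the first one only.

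After the update of $f$, we have $\beta_f\ge0$ by (5), and all other arcs are calm. At this moment put
$$\alpha=\min\big(|\mu_f|,\ |\mu_{\tilde f}|,\ \sigma_{C'}\big)\ge0 .$$
Calm integral arcs entering $C'$ have excess at most $-\sigma_{C'}$, and $\beta_{\tilde f}=-|\mu_{\tilde f}|$. So in Lemma 1(a) for $g_1$ we have $P\ge\alpha$ and $-Q\ge\alpha$. The update of $g_1$ therefore gives $\beta_{g_1}\ge\alpha-\rho_1$.

If $c=0$, then $A_{C'}\le\sigma_{C'}$, so updates on $C'$ from calm states are negations. The $n$ extra sweeps then make $|\mu|$ constant on each ring of $C'$, and the next step keeps it so. Thus $\alpha=a_{C'}$ at the moment when $\alpha$ is defined.

*Step 2: transporting the signal.* Skip this step if $\ell=1$. Otherwise the head $u$ of $g_1$ is on no cycle, and the arcs leaving $u$ are still calm. Freeze them and $g_1$, and apply the variant of Lemma 3. All arcs other than $g_1$ are now calm. Unfreeze everything except the cut arcs.

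We pass successively, for $j=1,\dots,\ell$, through states in which
$$
\beta_{g_j}\ge\alpha-\rho_j\quad\text{and all arcs of sign $-s_{g_j}$ are calm.}\tag{6}
$$
This holds for $j=1$. Assume it for some $j<\ell$, and let $g$ be an input of sign $-s_{g_j}$ at the head of $g_j$. By (3), every cycle $C''$ satisfies $d_{C''}(g)+\rho_j\ge\sigma_{C'}\ge\alpha$. Since $g$ is calm and $K\ge\alpha$, we get $-\beta_g\ge\alpha-\rho_j$. By Lemma 1(a), updating $g_{j+1}$ gives $\beta_{g_{j+1}}\ge\alpha-\rho_{j+1}$.

In parallel mode we perform one sweep. By (∗), all arcs of sign $s_{g_j}=-s_{g_{j+1}}$ are then calm, so (6) holds for $j+1$.

In serial mode we maintain the stronger property that all arcs other than $g_j$ are calm. We update $g_{j+1}$ and then $g_j$. Since $g_{j+1}\ne\bar g_j$, it is not an input of the tail of $g_j$. So $g_j$ becomes calm by (∗).

*Step 3: reducing the amplitude.* Freeze $g_\ell$, unfreeze everything else, and run $2n$ sweeps. Put $H=\max(c^-,\rho-\alpha)$. Throughout this step, every integral arc entering $C$ has excess at most $H$, by Lemma 2(a), and $\beta_{g_\ell}\ge-H$.

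Call a value on $C$ *large* if its modulus exceeds $H$. By Lemma 1(b), an update produces a large value only from a large predecessor of the opposite sign.

Let $v$ be the head of $g_\ell$, and let $e$ be a half-arc leaving $v$. If $g_\ell$ belongs to a 0-edge, then it and the $b_v-1$ inputs from 1-edges have value at most $H$, so $\mu'_e\ge-H$. If $g_\ell$ belongs to a 1-edge, then it and all inputs from 0-edges have value at least $-H$. At most $b_v-1$ inputs other than $\bar e$ are then below $-H$, so $\mu'_e\le H$. In either case, all large values written on $e$ have the same sign.

Suppose that a large value is present after the $2n$ sweeps. Tracing its predecessors gives a chain of at least $2n$ updates in this step, which wrote large values of alternating sign on consecutive arcs of a ring. The chain contains two updates of the arc leaving $v$ that are $|C|$ places apart. As $|C|$ is odd, they wrote values of opposite sign, a contradiction.

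Hence $A_C\le H\le\max(c^-,\rho)$. If $c=0$, then $H=\rho-\alpha$, because $\alpha\le\sigma_{C'}\le\rho$. Also $a_{C'}\le\alpha$, because amplitudes do not increase. Thus $A_C+a_{C'}\le\rho$.

In parallel mode we used at most $2(2n+3)R+5n+2\le12nR$ steps. Only the $2k$ cut arcs, $g_1$, $g_\ell$ and the vertex $u$ were ever down, each for at most three intervals. In serial mode each of these steps is replaced by at most $2|E|$ steps. ∎

**Proof of Theorem 3.** The graph $G_q$ has two *hubs* joined by a *central edge*, and $2q$ disjoint triangles. Each hub is joined by a *spoke* to one vertex in each of $q$ triangles, and each triangle has one spoke.

Choose $\xi_C=\pm1$ for each triangle $C$. Give its edges weight $4\xi_C$ and its spoke weight $3+2\xi_C$, and give the central edge weight $3$. Take $y=2$ at the hubs and $y=2\xi_C$ on $C$. The reduced weights are $0$ on the triangles, $1$ on the spokes and $-1$ on the central edge. So the unique optimum is $1/2$ on the triangles, $0$ on the spokes and $1$ on the central edge.

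The standard initialization has $\mu=2\xi_C$ on $C$, and $\mu=1+2\xi_C$ on the *inward* arc of its spoke, which points to the hub. It has $\mu=3$ on the outward arcs and $\mu=1$ on the central arcs.

As long as all outward arcs have value at least $2$, triangle values $\pm2$ are updated by negation. An update of an inward arc then gives $-1$ if both triangle inputs of its tail are $+2$, and $3$ otherwise. Call this dynamics of the triangles and inward arcs the *free process*, and call a spoke *low* when its inward arc has value $-1$.

Suppose that, in the free process, each hub has at least two low spokes at every time $t<t_q$. By induction, up to that time every update of an outward arc gives at least $2$, and every update of a central arc gives $0$. So BP agrees with the free process, both hubs reject the central edge, and $\tau\ge t_q$.

Suppose next that at each fixed time the spokes are low independently, each with probability at least $1/4$. A given hub then has fewer than two low spokes with probability at most $q(3/4)^{q-1}$. A union bound gives
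$$\mathbb P(\tau\ge t_q)\ge1-2t_q\,q\,(3/4)^{q-1}\ge\tfrac12 .$$
For (a) and (b) we verify this hypothesis for random data. Averaging then yields a fixed choice of the data.

(a) Take $\xi\equiv1$. Start the inward arcs at $-1$, the triangle arcs at independent uniform values $\pm2$, and the other arcs at their standard values. Condition on the schedule. At any time, an inward arc either has its initial value or was computed from two independent uniform signs, one from each ring. Different triangles are independent.

(b) Let the $\xi_C$ be independent and uniform. The two rings of $C$ are updated independently, and they are exchanged by the reflection that fixes the endpoint of the spoke. So at any fixed time, the two triangle inputs of this endpoint are $2\xi_CU$ and $2\xi_CU'$, where $U,U'$ are independent and identically distributed signs, independent of $\xi_C$. Since $\mathbb P(U=U')\ge1/2$, both inputs are $+2$ with probability at least $1/4$. The update times of the inward arc are independent of these values, and initially the spoke is low with probability $1/2$. Again different triangles are independent.

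(c) Take $\xi=-1$ at one hub and $\xi=+1$ at the other. Describe each side by its values on the triangle arcs, the inward arcs, the outward arcs and the central arc entering its hub. Direct computation shows that from time $2$ on, the two sides alternate, in opposite phase, between
$$X=(-2,\,-1,\,5,\,0)\qquad\text{and}\qquad Y=(2,\,3,\,2,\,-4).$$
In phase $X$ the hub strictly prefers a spoke to the central edge.

For nearby weights, adjust $y$ so that the reduced weights still vanish on the triangles. The spokes then have reduced weights $r_C$ close to $1$, and the central edge has reduced weight $r_0$ close to $-1$. There is again an exact orbit of period two,
$$X=(-1-r_C,\ -1,\ \ast,\ 1+r_0),\qquad Y=(1+r_C,\ 1+2r_C,\ 1+r_C,\ \ast),$$
where the starred entries are given by the update rule and are close to $5$ and $-4$. By continuity, BP is close to this orbit at time $2$. The update map does not increase distances in the supremum norm, so BP stays close to it forever. Each hub therefore rejects the central edge at every other step. ∎

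**Extension to Non-Perfect b-Matchings.** Replace the equalities in (1) by $\sum_jx_{ij}\le b_i$, and assume again that the optimum is unique. The BP rule for this problem [2] replaces the $b_i$-th minimum by the smaller of it and $0$. Equivalently, each vertex $i$ has $b_i$ *dummy* inputs whose messages are always $0$. We run Async-BP with these inputs and discard the selected dummies. Theorems 1 and 2 then hold as stated, with $y$ chosen as below. The proofs need the following changes.

1. At an extreme point the fractional edges still form disjoint odd cycles, and their vertices are saturated. By strict complementary slackness [13], we can choose $y$ and $\gamma$ satisfying (2), with $y_i<0$ at saturated vertices and $y_i=0$ elsewhere.

2. Give $b_i-\sum_jx^*_{ij}$ of the dummies at $i$ the sign $+1$ and the others the sign $-1$. Treat each dummy $g$ at $i$ as an integral arc with $r_g=-y_i$. Its excess is always $-|r_g|\le0$, and Lemma 1 is unchanged.

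3. Regard all dummies as leaving one fictitious cycle $C_0$, with $A_{C_0}=a_{C_0}=\lambda_{C_0}=0$ throughout. Routes may start at $C_0$, and the cost $\sigma(C,C_0)=\sigma(C_0,C)$ is included in the minimum that defines $\sigma_C$. Dummies are always calm, and the proofs of Lemmas 2 and 3 apply as written.

4. Lemma 4 is also applied with $C'=C_0$, which adds at most $k$ tasks to each round. Here $\alpha=0$, and any calm state already satisfies (6) for $j=1$. So Lemma 3, the induction on (6) and Step 3 suffice.

5. In a calm state, the real integral arcs and the dummies at saturated vertices have strictly negative excess. The dummies at an unsaturated vertex have value $0$ and are interchangeable. Hence the argument for $\tau\le\tau^*$ applies to the real edges, and the rest of the proof is unchanged.
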